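\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Decomposition of Strategyproofness
for Ordinal Mechanisms with Indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mechanisms that assign a lottery to every weak order over a finite
set of alternatives. Mennle and Seuken showed that such a mechanism is
strategyproof, in the sense of stochastic dominance, exactly when it is
\emph{separation monotonic}, \emph{separation upper invariant}, and
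\emph{separation lower invariant}. We give a short, self-contained proof of
their theorem. The hard direction comes down to one set function, one two-sided
inequality, and one telescoping sum. It needs neither utility functions nor a
local sufficiency theorem.
\end{abstract}

\noindent\textbf{Keywords:} Strategyproofness, Weak Preferences, Separations,
Submodularity

\noindent\textbf{JEL:} C79, D82

\section{Introduction}

Many voting and assignment procedures ask each participant for a ranking,
possibly with ties, and respond with a lottery. Such a mechanism is
\emph{strategyproof} if the lottery from the true ranking always stochastically
dominates the lottery from any other ranking. This definition compares every
report with every other one. \citet{MS2020} proved that, when all weak orders
over finitely many alternatives are admissible, it is enough to look at
\emph{separations}, which split one indifference class in two: strategyproofness
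is equivalent to three axioms about these small changes.%
\footnote{For strict preferences, \citet{Gibbard1977} characterized
strategyproof decision schemes as those that are localized and non-perverse, and
\citet[Theorem~1]{MS2018} gave a decomposition for assignment mechanisms in terms
of adjacent swaps. \citet{BGR2025} extend localizedness to weak preferences and
characterize rules that are (strongly) localized and unanimous.}
That strategyproofness implies the axioms is easy to see. The converse faces two
obstacles.

First, the axioms say nothing about how probability is distributed inside the
classes that a separation leaves intact. Correcting one part of a misreport can
therefore hurt the agent in another part. With strict preferences, one can walk
from any misreport to the truth by adjacent swaps that never hurt the agent.
With separations and their reversals, such a walk need not exist, even for a
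strategyproof mechanism (Remark~\ref{rem:path}).

Second, the known way around this problem is indirect. The proof by Mennle and
Seuken, which is the only earlier one we are aware of, takes five lemmas for this
direction. It passes from separations to splits of one class into many parts,
and then to simultaneous splits of several classes, with a notion of
strategyproofness for each. It then introduces utility functions, determines how
the preference order changes along a line segment between two of them, and adds
up incentive constraints along the segment in the manner of \citet{Carroll2012}.

In this note, we replace these steps by a direct computation. The invariance
axioms imply that a set $A$ of alternatives receives the same probability $v(A)$
from all reports that rank it strictly above the other alternatives. Splitting a
class in the two opposite directions then yields a two-sided inequality in terms
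of $v$. This inequality bounds the probability of any part of a class, and it
also shows that $v$ has diminishing increments. A telescoping sum now shows that
no report gives $A$ more than $v(A)$, and strategyproofness follows.

The ingredients have precedents. The existence of $v$ is the weak-order form of
localizedness \citep{Gibbard1977}. The telescoping sum is the classical argument
that the greedy vectors of a submodular function are feasible
\citep{Edmonds1970}, or dually, that the marginal vectors of a convex game lie
in its core \citep{Shapley1971}. Our contribution is the observation that the
separation axioms supply, through a single inequality, both of the estimates
that this sum requires. No result from these papers is assumed below.

\section{Model}

We use the model and notation of \citet{MS2020}. The set $M$ of
\emph{alternatives} is finite and non-empty, and $\mathcal{R}$ denotes the set of
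all \emph{preference orders}, i.e., complete and transitive relations on $M$. An
order $R \in \mathcal{R}$ with strict part $P$ is given by listing its non-empty
indifference \emph{classes} from best to worst,
\[
  M_1 ~P~ M_2 ~P~ \ldots ~P~ M_K .
\]
The \emph{upper sets} of $R$ are $U_0 = \emptyset$ and
$U_k = M_1 \cup \ldots \cup M_k$ for $1 \leq k \leq K$.

A \emph{mechanism} $\varphi : \mathcal{R} \rightarrow \Delta(M)$ assigns a
lottery over $M$ to each report. We write $\varphi_A(R)$ for the total
probability of $A \subseteq M$ under $\varphi(R)$. The mechanism is
\emph{strategyproof} if the truthful lottery always first-order stochastically
dominates the lottery from a misreport, that is,
\begin{equation}
  \varphi_A(R) \geq \varphi_A(R')
  \quad \text{for all } R,R' \in \mathcal{R}
  \text{ and all upper sets } A \text{ of } R .
  \label{eq:sp}
\end{equation}
There is one agent in this model. With several agents, everything below applies
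to each of them once the reports of the others are fixed.

\section{The Axioms}

All definitions in this section are due to \citet{MS2020}. Let $R$ have classes
$M_1,\ldots,M_K$. The pair $(R,R')$ is a \emph{separation} if $R'$ arises from
$R$ by cutting one class $M_\kappa$ into two non-empty parts $M_\kappa^1$ and
$M_\kappa^2$, so that $R'$ reads
\[
  M_1 ~P'~ \ldots ~P'~ M_{\kappa-1} ~P'~ M_\kappa^1 ~P'~ M_\kappa^2
  ~P'~ M_{\kappa+1} ~P'~ \ldots ~P'~ M_K .
\]
The first three axioms concern the two parts.

\begin{axiom}
$\varphi$ is \emph{separation responsive} if every separation $(R,R')$ satisfies
$\varphi_{M_\kappa^1}(R') \geq \varphi_{M_\kappa^1}(R)$ and
$\varphi_{M_\kappa^2}(R') \leq \varphi_{M_\kappa^2}(R)$.
\end{axiom}

\begin{axiom}
$\varphi$ is \emph{separation direct} if every separation that changes at least
one of $\varphi_{M_1},\ldots,\varphi_{M_K}$ also changes both
$\varphi_{M_\kappa^1}$ and $\varphi_{M_\kappa^2}$.
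\end{axiom}

\begin{axiom}
$\varphi$ is \emph{separation monotonic} if it satisfies both of the preceding
axioms.
\end{axiom}

The other two axioms concern the classes that stay intact.

\begin{axiom}
$\varphi$ is \emph{separation upper invariant} if every separation $(R,R')$
satisfies $\varphi_{M_k}(R') = \varphi_{M_k}(R)$ for all $k < \kappa$.
\end{axiom}

\begin{axiom}
$\varphi$ is \emph{separation lower invariant} if every separation $(R,R')$
satisfies $\varphi_{M_k}(R') = \varphi_{M_k}(R)$ for all $k > \kappa$.
\end{axiom}

\section{Decomposition Results}

We state the theorem together with its authors' observation (their Remark~2) that
responsiveness can take the place of monotonicity.

\begin{theorem}[\citealp{MS2020}]
\label{thm:main}
For every mechanism $\varphi : \mathcal{R} \rightarrow \Delta(M)$, the following
are equivalent:
\begin{enumerate}
\setlength{\itemsep}{0pt}
  \item[(i)] $\varphi$ is strategyproof;
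  \item[(ii)] $\varphi$ is separation monotonic and separation upper and lower
  invariant;
  \item[(iii)] $\varphi$ is separation responsive and separation upper and lower
  invariant.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:path}
The following example, which the proof does not use, illustrates the first
obstacle from the introduction. Let $M = \{a,b,c,d\}$, and let $R'$ be the order
$\{a,b\} ~P'~ \{c,d\}$. A fair coin picks one of the pairs $\{a,b\}$ and
$\{c,d\}$, and the mechanism selects the member of that pair which the agent
ranks higher. Ties go to $a$ and $c$ at the report $R'$, and to $b$ and $d$ at
all other reports. This is strategyproof, because a truthful agent always
receives a best member of the chosen pair. The set $A = \{a,c\}$ has probability
$1$ at $R'$. After one separation, or after merging the two classes, at least one
pair is still tied, so $A$ has probability at most $1/2$. Hence, if $A$ is an
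upper set of the true order, every first step away from $R'$ lowers the
probability of a true upper set.
\end{remark}

The consequence that Mennle and Seuken draw for deterministic mechanisms, i.e.,
those whose probabilities are all $0$ or $1$, follows as in their paper.

\begin{corollary}[\citealp{MS2020}]
For deterministic mechanisms, separation monotonicity alone is equivalent to
strategyproofness.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, we need only derive the invariance axioms from
monotonicity. Suppose that a separation changes some $\varphi_{M_k}$. By
monotonicity, $\varphi_{M_\kappa^1}$ rises from $0$ to $1$ and
$\varphi_{M_\kappa^2}$ falls from $1$ to $0$. Both selected alternatives then lie
in $M_\kappa$, so no $\varphi_{M_k}$ changes, a contradiction.
\end{proof}

\section*{Proof of Theorem \ref{thm:main}}

Statement (ii) implies (iii) by definition. Lemma~\ref{lem:nec} shows that (i)
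implies (ii); it is a condensed form of the original argument for this easy
direction. Lemmas~\ref{lem:v} and~\ref{lem:suff} show that (iii) implies (i).

\begin{lemma}
\label{lem:nec}
Every strategyproof mechanism $\varphi$ is separation monotonic and separation
upper and lower invariant.
\end{lemma}

\begin{proof}
Let $(R,R')$ be a separation. Each upper set $U_k$ of $R$ is also an upper set of
$R'$, so \eqref{eq:sp}, applied in both directions, gives
$\varphi_{U_k}(R) = \varphi_{U_k}(R')$. Taking differences, we get
$\varphi_{M_k}(R) = \varphi_{M_k}(R')$ for all $k$. Thus both invariance axioms
hold, and directness holds vacuously. Since $U_{\kappa-1} \cup M_\kappa^1$ is an
upper set of $R'$, its probability weakly rises from $R$ to $R'$ by
\eqref{eq:sp}. The probabilities of $U_{\kappa-1}$ and $M_\kappa$ are unchanged,
so that of $M_\kappa^1$ weakly rises and that of $M_\kappa^2$ weakly falls.
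\end{proof}

\begin{lemma}
\label{lem:v}
If $\varphi$ is separation upper and lower invariant, then there is a function
$v : 2^M \rightarrow [0,1]$ such that $\varphi_A(R) = v(A)$ whenever $A$ is an
upper set of $R$.
\end{lemma}

\begin{proof}
Put $v(\emptyset) = 0$ and $v(M) = 1$. For any other $A$, let $v(A)$ be the
probability of $A$ at the two-class order $A ~P~ (M \setminus A)$. Any $R$ that
has $A$ as an upper set can be turned into this order by repeatedly merging two
adjacent classes that lie both inside or both outside $A$. Each merger reverses a
separation. It therefore preserves the probability of every other class, and
hence also the total probability of the two merged classes. So it preserves
$\varphi_A$.
\end{proof}

\begin{lemma}
\label{lem:suff}
Every mechanism $\varphi$ that is separation responsive and separation upper and
lower invariant is strategyproof.
\end{lemma}

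\begin{proof}
Take $v$ from Lemma~\ref{lem:v}, and write $v(B \mid U) = v(U \cup B) - v(U)$ for
disjoint sets $B$ and $U$. By that lemma, \emph{a class $B$ has probability
$v(B \mid U)$ at any report where $U$ is the set of alternatives strictly above
it.}

Suppose that a class of some order $R$ is the disjoint union of $B$ and $D$, and
let $U$ be the set of alternatives strictly above this class. Then
\begin{equation}
  v(B \mid U \cup D) \;\leq\; \varphi_B(R) \;\leq\; v(B \mid U) .
  \label{eq:sandwich}
\end{equation}
Indeed, if $B$ or $D$ is empty, the three terms coincide. Otherwise, the left
term is the probability of $B$ after separating the class with $B$ below $D$, and
the right term is its probability after separating the class with $B$ above $D$.
So both inequalities hold by responsiveness.

Any pairwise disjoint sets $U,B,D$ with $B \neq \emptyset$ occur in this way:
rank $U$ first, $B \cup D$ next, and the remaining alternatives last, omitting
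empty sets. Comparing the outer terms of \eqref{eq:sandwich} for
$D = V \setminus U$ therefore gives
\begin{equation}
  v(B \mid V) \leq v(B \mid U)
  \quad \text{whenever } U \subseteq V \subseteq M \setminus B ,
  \label{eq:diminishing}
\end{equation}
where both sides are $0$ if $B = \emptyset$.

Now let $A$ be an upper set of the true order, so that the truthful report gives
$A$ probability $v(A)$. Let $R'$ be any report, with classes $M'_1,\ldots,M'_L$
and upper sets $U'_0,\ldots,U'_L$, and put $B_k = A \cap M'_k$. Then
\[
  \varphi_A(R')
  = \sum_{k=1}^{L} \varphi_{B_k}(R')
  \overset{\eqref{eq:sandwich}}{\leq} \sum_{k=1}^{L} v(B_k \mid U'_{k-1})
  \overset{\eqref{eq:diminishing}}{\leq} \sum_{k=1}^{L} v(B_k \mid A \cap U'_{k-1})
  = v(A) .
\]
The last sum telescopes because its $k$th term is
$v(A \cap U'_k) - v(A \cap U'_{k-1})$. This proves \eqref{eq:sp}.
\end{proof}

All three implications are now established, and with them
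Theorem~\ref{thm:main}.

\end{document}
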